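# $K+2$ time points generically identify a latent $K$-factor model with stationary errors and non-normal loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large scale temporal data often follow many subjects over a few time points. Existing methods recover latent factors from such data either by using covariates that explain the loadings or by restricting the serial dependence of the errors. We show that stationarity can replace both. Suppose that the errors are stationary and independent of the loadings, and that no nontrivial linear combination of the loadings is normal or constant. Then, for almost every factor path, $K+2$ time points identify the minimal number $K$ of factors and the space they span. No moments are required, and the serial dependence is arbitrary. The result is sharp: it fails with $K+1$ time points even for bounded loadings, and for $K\ge2$ it fails with normal loadings. We also allow regressors that are independent of the errors but dependent on the loadings, including time invariant ones. The non-normality condition is then imposed on the loadings net of their linear projection on the regressors. Under finite fourth moments and a necessary rank condition, a two-stage procedure estimates the factor space, the regression coefficients and the average error autocovariances at rate $n^{-1/2}$. Each subject may have its own error distribution. For identically distributed subjects, the estimated coefficients are asymptotically normal.

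*AMS 2020 subject classifications:* primary 62H25; secondary 62E10, 62M10.

*Keywords:* Heteroscedasticity, Identification, Latent factor model, Short temporal data, Stationarity.

## 1. Introduction

Time course experiments, environmental monitoring networks and economic panels commonly record a large number $n$ of subjects at a small number $T$ of time points. A standard description of such data is

$$y_{it}=\alpha_t+z_{it}^\top\beta+\lambda_i^\top f_t+u_{it},\qquad i\in\{1,\dots,n\},\ t\in\{1,\dots,T\}.\tag{1}$$

Here $\alpha_t$ is a time effect, $z_{it}\in\mathbb R^p$ is observed, $f_t\in\mathbb R^K$ is a latent factor, and $\lambda_i$ is the loading of subject $i$. The errors $u_{it}$ are serially dependent and heteroscedastic across subjects. When $T$ is fixed, this dependence does not average out, and it is easily confused with the factors. Principal components are then consistent essentially only when the average error covariance is a multiple of the identity [3].

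Zhang, Zhou and Wang [21], building on Fan et al. [9], obtained guarantees for finite $T$ with strictly stationary errors by assuming that $\lambda_i=g(x_i)$ for a smooth additive function $g$ of observed covariates. They point out that an unexplained component in the loadings obstructs their analysis unless $n$ and $T$ are further restricted. They also require the time-averaged regressors to be nearly orthogonal to the loadings. This raises a basic question: how short can the series be if no covariate explains the loadings, the regressors may depend on the loadings, and nothing is known about the serial dependence except that it is stationary?

We show that the answer is $K+2$, provided that the errors are independent of the loadings and regressors and that the loadings are non-normal in every direction.

1. For $T\ge K+2$, every such loading distribution and almost every factor path, the number of factors and the factor space are identified, whatever the stationary error distribution (Theorem 1).
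2. For $T=K+1$, the factor space and $\beta$ can both be unidentified, even when all variables are bounded (Theorem 2).
3. Under fourth moments and a rank condition on the regressors, $T\ge K+2$ suffices for estimation at rate $n^{-1/2}$ (Theorems 3 and 4).

The loadings in [21] are bounded, and a bounded vector with nonsingular covariance is non-normal in every direction. Under our independence assumptions, the factor space of such a model can therefore be recovered without observing $x_i$.

Earlier results for fixed $T$ rely on other information. Factor analysis assumes serially uncorrelated errors and needs the Ledermann bound $(T-K)^2\ge T+K$, which asks for about $K+\sqrt{2K}$ time points [4,10,16]. Freyberger [11] identifies a more general nonlinear model from $2K+1$ time points with errors that are conditionally independent over time. Bonhomme and Robin [6] exploit non-normality, but need mutually independent latent components and known independence relations among the errors. Methods that leave serial dependence unrestricted recover the factors whose loadings are correlated with instruments or regressors [1,22], and Callaway and Karami [7] use such instruments to estimate treatment effects. To our knowledge, no earlier result identifies the factors from $K+2$ time points without instruments under arbitrary stationary dependence.

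Our argument compares the distribution of the first $T-1$ observations with that of the last $T-1$. The errors cancel from the ratio of the two characteristic functions. We then show that the functional equation which remains has only one solution for the factor space.

Several ingredients have precedents. Cancelling shift-invariant noise at the level of covariances is due to Paulraj and Kailath [18], and stationarity is a familiar identifying assumption in other panel models [8,14]. Identification through non-normality goes back to Reiersøl [20], and our condition is the one used by Kapteyn and Wansbeek [13]. Differentiating log characteristic functions to remove unknown terms is the classical method of Kagan et al. [12]; it is used in [2,5] for latent models with known coefficient matrices. The difficulty here is that the matrix is unknown, the loadings may be arbitrarily dependent, and the equation has only one more variable than each unknown function. We handle this by attaching an algebraic cone to the loading distribution.

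Section 2 presents the model and the estimator. Section 3 gives the identification and estimation results, and Section 4 treats inference. Section 5 discusses limitations, and Section 6 contains all proofs.

## 2. Methodology

### 2.1. A latent factor model with stationary errors

Throughout, $T$, $p$ and $K\ge1$ are fixed. Stacking (1) over time gives

$$y_i=\alpha+Z_i\beta+F\lambda_i+u_i,\tag{2}$$

where $Z_i$ is $T\times p$ and $F=(f_1,\dots,f_T)^\top$ is $T\times K$. We treat $F$ as a parameter. Since $F$ and $\lambda_i$ can absorb an invertible matrix, the target is the column space $\mathcal R$ of $F$. For any subspace $R$, let $M_R$ be the orthogonal projection onto $R^\perp$, and put $M=M_{\mathcal R}$.

Let $\pi_1$ delete the last coordinate of a $T$-vector and let $\pi_2$ delete the first. For a matrix $G$ with $T$ rows, write $G_\ell=\pi_\ell G$. We call a random $T$-vector $u$ *stationary* if $\pi_1u$ and $\pi_2u$ have the same distribution. Any stretch of a strictly stationary process has this property, and so does any mixture of such stretches.

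**Condition 1.** The pairs $(Z_i,\lambda_i)$ are independent and identically distributed. The vectors $u_i$ are independent of one another and of these pairs. Each $u_i$ is stationary with mean zero, and its distribution may depend on $i$. All variables have finite second moments.

No mixing is assumed, and the dependence between $Z_i$ and $\lambda_i$ is unrestricted. Let $w_i$ consist of a constant and all entries of $Z_i$. Let $e_i$ and $\eta_i$ be the residuals of the population linear projections of $y_i$ and $\lambda_i$ on $w_i$. Then

$$e_i=F\eta_i+u_i,\tag{3}$$

with $\eta_i$ independent of $u_i$. Denote by $\mu$ the distribution of $\eta_i$, by $\phi$ its characteristic function, and by $\psi=\ln\phi$ the continuous logarithm near the origin with $\psi(0)=0$.

**Condition 2.** For every $q\in\mathbb R^K\setminus\{0\}$ and $\eta\sim\mu$, the variable $q^\top\eta$ is neither normal nor constant.

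Condition 2 holds whenever $\eta_i$ is bounded and has nonsingular covariance. It also holds for $\lambda_i=g(x_i)+\gamma_i$ when $g(x_i)$ is bounded with nonsingular covariance and $x_i$, $\gamma_i$, $Z_i$ are independent. This is so even for normal $\gamma_i$, by Cramér's theorem that independent summands of a normal variable are normal [17].

By stationarity, the characteristic functions of $\pi_1e_i$ and $\pi_2e_i$ have the same error factor. Near the origin of $\mathbb R^{T-1}$, the logarithm of their ratio is

$$D(s)=\psi(F_1^\top s)-\psi(F_2^\top s).\tag{4}$$

Its Hessian $H=\nabla^2D$ equals $F_1\nabla^2\psi(F_1^\top s)F_1^\top-F_2\nabla^2\psi(F_2^\top s)F_2^\top$, and therefore

$$M_{\pi_1\mathcal R}\,H(s)\,M_{\pi_2\mathcal R}=0.\tag{5}$$

Equation (4) eliminates the error distribution, and (5) also eliminates the loading distribution.

### 2.2. Two-stage shift-based estimation

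#### 2.2.1. First stage: the number of factors and a preliminary factor space

Let $\hat e_i$ be the least squares residuals of $y_i$ on $w_i$. Fix $r>0$, let $\mathcal B=\{s\in\mathbb R^{T-1}:\|s\|\le r\}$, and put

$$\hat\phi_\ell(s)=\frac1n\sum_{i=1}^n\exp(\mathrm i\,s^\top\pi_\ell\hat e_i),\qquad \ell\in\{1,2\}.$$

Let $\Omega_k$ be the set of pairs $(G,\nu)$ in which $G$ is $T\times k$ with orthonormal columns and $\nu$ is a distribution on $\mathbb R^k$ with $\int\|x\|^2d\nu(x)\le r^{-2}$. Write $\phi_\nu$ for the characteristic function of $\nu$, with $\phi_\nu\equiv1$ when $k=0$. Define

$$L_n(G,\nu)=\int_{\mathcal B}\big|\hat\phi_1(s)\phi_\nu(G_2^\top s)-\hat\phi_2(s)\phi_\nu(G_1^\top s)\big|^2ds .$$

Let $\hat K$ be the smallest $k\le T-2$ with $\min_{\Omega_k}L_n\le n^{-1/2}$. Let $\hat{\mathcal R}^0$ be the column space of $G$ at a minimizer over $\Omega_{\hat K}$.

#### 2.2.2. Second stage: refinement and regression

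Put $\hat H=\nabla^2\ln\hat\phi_1-\nabla^2\ln\hat\phi_2$. On the manifold of $\hat K$-dimensional subspaces $R$ on which both $\pi_1$ and $\pi_2$ are injective, define

$$W_n(R)=\int_{\mathcal B}\big\|M_{\pi_1R}\hat H(s)M_{\pi_2R}\big\|_{\mathbb F}^2\,ds,$$

where $\|\cdot\|_{\mathbb F}$ is the Frobenius norm. Let $\hat{\mathcal R}$ be the critical point of $W_n$ closest to $\hat{\mathcal R}^0$ in the distance $\|M_R-M_{R'}\|_{\mathbb F}$. The first stage is needed because (5) has spurious solutions when $T=K+2$.

With $\hat M=M_{\hat{\mathcal R}}$ and $\tilde Z_i=Z_i-n^{-1}\sum_jZ_j$, set

$$\hat\beta=\Big(\sum_{i=1}^n\tilde Z_i^\top\hat M\tilde Z_i\Big)^{-1}\sum_{i=1}^n\tilde Z_i^\top\hat My_i .\tag{6}$$

Finally, let $\hat S=n^{-1}\sum_i\hat e_i\hat e_i^\top$, and let $\hat\Psi$ minimize $\|\hat M(\hat S-\Psi)\|_{\mathbb F}$ over symmetric Toeplitz matrices $\Psi$. This estimates the average error covariance $\bar\Psi_n=n^{-1}\sum_i\mathrm{Var}(u_i)$.

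Ties are broken measurably. If a step is undefined, the output is arbitrary; the proofs show that the probability of this tends to zero.

## 3. Theoretical properties

### 3.1. Preliminaries

A property holds for *generic* $F$ if it holds outside the zero set of a nonzero polynomial in the entries of $F$. It then holds almost surely whenever $(f_1,\dots,f_T)$ is drawn from a density, independently of the subjects.

Some exceptional paths are unavoidable. If $f_t=(\cos t,\sin t)^\top$ and $\eta$ is spherically symmetric, then $F\eta$ is itself stationary and cannot be told apart from an error.

Two further conditions are used for the regression coefficients and for estimation.

**Condition 3.** The matrix $\Sigma_Z=\mathrm E\{(Z_i-\mathrm EZ_i)^\top M(Z_i-\mathrm EZ_i)\}$ is positive definite.

**Condition 4.** The fourth moments of $Z_i$, $\lambda_i$ and $u_i$ are bounded uniformly in $i$, and $r$ is small enough that $r^2\sup_i\mathrm E\|e_i\|^2\le1$.

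Condition 3 would be necessary even if $F$ were known. Indeed, if $\Sigma_Zc=0$, then $Z_ic$ can be absorbed into $\alpha+F\lambda_i$. For time invariant regressors with nonsingular covariance, it asks only that the vector $\mathbf 1$ of ones lie outside $\mathcal R$.

### 3.2. Statistical guarantees

Our main result concerns (3) and makes no moment assumption.

**Theorem 1.** *Let $T\ge K+2$ and let $\mu$ satisfy Condition 2. There is a set $\mathcal N_\mu\subset\mathbb R^{T\times K}$, depending only on $\mu$ and $T$ and contained in the zero set of a nonzero polynomial, such that the following holds for every $F\notin\mathcal N_\mu$. Suppose that*

$$F\eta+u\overset d=F'\eta'+u',$$

*where $\eta\sim\mu$, $F'$ is any real $T\times K'$ matrix with $K'\le K$, $\eta'$ has any distribution, and $u$ and $u'$ are stationary and independent of $\eta$ and $\eta'$, respectively. Then:*

*(i) $K'=K$ and $F'=FA$ for an invertible matrix $A$.*

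*(ii) If, in addition, the characteristic function of $F\eta+u$ has no real zero, or $\mathrm E\exp(c\|\eta\|)<\infty$ for some $c>0$, then $A\eta'\overset d=\eta$ and $u'\overset d=u$.*

The exceptional set does not depend on the errors, and the competing representation need be neither generic nor non-normal. Part (i) identifies $K$ as the smallest number of factors compatible with the data. Part (ii) is a counterpart of Kotlarski's lemma [15] in which the coefficients are unknown and the errors at different time points may be dependent.

**Corollary 1.** *Let $T\ge K+2$ and $F\notin\mathcal N_\mu$, and let Conditions 1–3 hold. Any instance of (2) that has at most $K$ factors, satisfies Condition 1 and gives the same distribution of $(y_i,Z_i)$ has the same $\beta$.*

The next theorem shows that the number of time points cannot be lowered and that Condition 2 cannot simply be dropped.

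**Theorem 2.** *(i) Let $T=K+1$ and let $\eta$ be uniform on the unit ball of $\mathbb R^K$. For almost every $F$, there are a $T\times K$ matrix $F'$ with a different column space and bounded, mean zero, strictly stationary errors $u,u'$, independent of $\eta$, such that $F\eta+u\overset d=F'\eta+u'$. Moreover, for any real $\beta\ne\beta'$, there are two instances of (2) with one time invariant regressor and with parameters $(F,\beta)$ and $(F',\beta')$ that satisfy Conditions 1–3, have bounded variables, and give the same distribution of the data.*

*(ii) Let $K\ge2$, $T=K+2$ and $\eta\sim N(0,I_K)$. For almost every $F$, there are a $T\times K$ matrix $F'$ with a different column space and stationary normal errors $u,u'$, independent of $\eta$, such that $F\eta+u\overset d=F'\eta+u'$.*

Although the distributions of the loadings and of the errors are infinite-dimensional nuisance parameters, they do not slow the rate of estimation.

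**Theorem 3.** *Let $T\ge K+2$ and $F\notin\mathcal N_\mu$, and let Conditions 1–4 hold. As $n\to\infty$, $\Pr(\hat K=K)\to1$ and*

$$\|\hat M-M\|_{\mathbb F}+\|\hat\beta-\beta\|+\|\hat\Psi-\bar\Psi_n\|_{\mathbb F}=O_p(n^{-1/2}).$$

In particular, $T^{-2}\mathbf 1^\top\hat\Psi\mathbf 1$ estimates the average over subjects of $\mathrm{Var}(T^{-1}\sum_tu_{it})$ at rate $n^{-1/2}$, although $T$ is fixed and no covariate explains the loadings.

## 4. Inference

**Theorem 4.** *Under the conditions of Theorem 3, suppose that the $u_i$ are identically distributed. Then*

$$\big(\hat\beta-\beta,\ \mathrm{vec}(\hat M-M)\big)=\frac1n\sum_{i=1}^n\xi_i+o_p(n^{-1/2})$$

*for independent and identically distributed vectors $\xi_i$ with mean zero and finite variance. In particular, $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero.*

Theorem 4 still allows subject-specific heteroscedasticity and dynamics, provided that each subject draws them from a common population independently of $(Z_i,\lambda_i)$. The resulting mixture is stationary.

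Subsampling is valid for independent and identically distributed data whenever the normalized estimation error has a continuous limiting distribution [19]. Subsamples of $b$ subjects, with $b\to\infty$ and $b/n\to0$, therefore give asymptotically valid intervals for any $c^\top\beta$ whose limiting variance is positive.

## 5. Discussions

For non-normal loadings that are independent of the errors, stationarity separates $K$ generic factors from arbitrary serial dependence at the cost of two additional time points. Differencing gives a variant. If the errors only have stationary increments, or if (1) contains an additive subject effect that depends on the loadings, Theorem 1 applies to the differenced data when $T\ge K+3$.

The results have limits. Independence of the errors from the loadings and regressors is stronger than the uncorrelatedness used by second moment methods. Stationarity excludes volatility shifts that are common to all subjects. Theorems 3 and 4 are pointwise, and we make no uniform claim for loadings close to normal or for $F$ close to $\mathcal N_\mu$. We do not claim that the estimator is efficient, and its first stage is convex in $\nu$ but not in $G$. We also leave open the exact number of time points needed when only some directions of the loadings are normal.

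## 6. Proofs of main theorems and technical results

We write $\partial_q$ for differentiation in direction $q$. Derivatives of continuous functions are taken in the sense of distributions. Transposes of complex vectors involve no conjugation. A nonzero complex polynomial cannot vanish at every real point, so genericity may be checked over $\mathbb C$. The norm and inner product of $L^2(\mathcal B)$ are denoted by $\|\cdot\|_{\mathcal B}$ and $\langle\cdot,\cdot\rangle_{\mathcal B}$.

### 6.1. Proof of the main results

#### 6.1.1. The characteristic cone

Let $h$ be a continuous complex function defined near $0\in\mathbb R^d$. Let $I(h)$ be the set of homogeneous complex polynomials $\omega$ of positive degree such that $\omega(\partial)h=0$ on some neighborhood of the origin. Define

$$\mathcal C(h)=\{\zeta\in\mathbb C^d:\omega(\zeta)=0\text{ for all }\omega\in I(h)\}.$$

This algebraic cone is a variant of the characteristic variety of a system of linear differential equations.

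**Lemma 1.** *(i) $\mathcal C(h_1\pm h_2)\subset\mathcal C(h_1)\cup\mathcal C(h_2)$.*

*(ii) Let $G$ be a real $d\times k$ matrix and let $h$ be defined near $0\in\mathbb R^k$. Then $\mathcal C\{h(G^\top\cdot)\}\subset G\,\mathbb C^k$. If $G$ has rank $k$, then $\mathcal C\{h(G^\top\cdot)\}=G\,\mathcal C(h)$.*

*(iii) Under Condition 2, $\mathcal C(\psi)$ spans $\mathbb C^K$.*

**Proof.** (i) If $\zeta$ lies in neither cone, choose $\omega_\ell\in I(h_\ell)$ with $\omega_\ell(\zeta)\neq0$. Then $\omega_1\omega_2$ belongs to $I(h_1\pm h_2)$ and does not vanish at $\zeta$.

(ii) If $G^\top a=0$, then $\partial_a$ annihilates $h(G^\top\cdot)$. This gives the inclusion. Now let $G$ have rank $k$. Then $G^\top$ is onto, and

$$\omega(\partial)\{h(G^\top\cdot)\}=\{(\omega\circ G)(\partial)h\}(G^\top\cdot).$$

Thus $\omega(\partial)$ annihilates $h(G^\top\cdot)$ near the origin if and only if $(\omega\circ G)(\partial)$ annihilates $h$ near the origin. Every homogeneous polynomial on $\mathbb C^k$ has the form $\omega\circ G$, and the equality follows.

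(iii) Since $\overline{\psi(x)}=\psi(-x)$, the set $I(\psi)$ is closed under conjugation of coefficients. Hence $\mathcal C(\psi)$ is closed under conjugation. If it does not span $\mathbb C^K$, there is therefore a real $q\neq0$ such that $q^\top\zeta$ vanishes on it.

By Hilbert's Nullstellensatz, some power $(q^\top\zeta)^N$ lies in the ideal generated by $I(\psi)$. So $\partial_q^N\psi=0$ near the origin. Mollifications of $\psi$ are then polynomials of degree less than $N$ along lines in direction $q$, and they converge locally uniformly to $\psi$. Hence $t\mapsto\psi(tq)$ is a polynomial near zero.

We now use two classical facts [17, Chapter 7]. A characteristic function that agrees with an entire function near zero agrees with it on the whole line. A characteristic function that is the exponential of a polynomial belongs to a normal or degenerate distribution, by Marcinkiewicz's theorem. So $q^\top\eta$ is normal or constant, contrary to Condition 2. □

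Write $\mathcal X=\mathcal C(\psi)$. Let $C_1,\dots,C_J$ be its irreducible components and $S_1,\dots,S_J$ their linear spans. Each $S_j$ is nonzero, and $\sum_jS_j=\mathbb C^K$. Fix a finite set $\mathcal V\subset\mathcal X\setminus\{0\}$ that contains a basis of every $S_j$.

We define $\mathcal N_\mu$ as the union of the following finitely many exceptional sets from Section 6.2:

- those of Lemma 2, for all pairs of subspaces spanned by subsets of $\mathcal V$ and all choices of row blocks;
- those of Lemma 3, for all ordered bases drawn from $\mathcal V$ and all blocks of $K+2$ consecutive rows of $F$;
- that of Lemma 4.

#### 6.1.2. Uniqueness in the functional equation

**Proposition 1.** *Let $T\ge K+2$, let Condition 2 hold and let $F\notin\mathcal N_\mu$. Let $F'$ be a real $T\times K'$ matrix with $K'\le K$, and let $\psi'$ be the logarithm of a characteristic function near $0\in\mathbb R^{K'}$. If*

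$$\psi(F_1^\top s)-\psi(F_2^\top s)=\psi'(F_1'^\top s)-\psi'(F_2'^\top s)\tag{7}$$

*near the origin, then $K'=K$ and $F'=FA$ for an invertible matrix $A$.*

**Proof.** It suffices to treat $T=K+2$. Indeed, restricting $s$ to $K+1$ consecutive coordinates gives (7) for each block of $K+2$ consecutive rows. Neighboring blocks share $K+1$ rows, on which $F$ has rank $K$, so the matrices $A$ obtained for different blocks coincide.

Let $T=K+2$. Denote by $F^{(1)}$, $F^{(2)}$ and $F^{(3)}$ the $K\times K$ blocks of consecutive rows of $F$ that start at rows 1, 2 and 3. Put

$$h_\ell=\psi'(F_\ell'^\top\cdot),\qquad N_\ell=F_\ell'\,\mathbb C^{K'}\subset\mathbb C^{K+1}.$$

Then $D=h_1-h_2$, $\mathcal C(h_\ell)\subset N_\ell$ and $\dim N_\ell\le K$.

*Step 1: the two terms of $D$ do not cancel.* By Lemma 2, $F_1$ and $F_2$ have rank $K$, and for every $j$,

$$F_1S_j\not\subset F_2\mathbb C^K,\qquad F_2S_j\not\subset F_1\mathbb C^K.\tag{8}$$

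Lemma 1, applied to $\psi(F_1^\top\cdot)=D+\psi(F_2^\top\cdot)$, gives $F_1\mathcal X\subset\mathcal C(D)\cup F_2\mathcal X$. The irreducible set $F_1C_j$ lies in one of these two algebraic sets, and (8) excludes the second. The same argument applies to $F_2C_j$. Together with Lemma 1(i), this yields

$$\mathcal C(D)=F_1\mathcal X\cup F_2\mathcal X\subset\mathcal C(h_1)\cup\mathcal C(h_2)\subset N_1\cup N_2.\tag{9}$$

*Step 2: the form of $N_1$ and $N_2$.* By (9) and irreducibility, each of $F_1S_j$ and $F_2S_j$ lies in $N_1$ or in $N_2$. Define

$$P_\ell=\sum\{S_j:F_1S_j\subset N_\ell\},\qquad Q_\ell=\sum\{S_j:F_2S_j\subset N_\ell\}.$$

Then $\mathcal X\subset P_1\cup P_2$ and $\mathcal X\subset Q_1\cup Q_2$, so that $P_1+P_2=Q_1+Q_2=\mathbb C^K$. Since $F_1P_\ell+F_2Q_\ell\subset N_\ell$, Lemma 2 gives $\dim P_\ell+\dim Q_\ell\le K$ for both $\ell$. The four dimensions add up to at least $2K$, so equality holds throughout:

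$$\mathbb C^K=P_1\oplus P_2=Q_1\oplus Q_2,\qquad N_\ell=F_1P_\ell\oplus F_2Q_\ell,\qquad\dim N_\ell=K.$$

In particular, $K'=K$, and $F_1'$ and $F_2'$ have rank $K$. Also $N_1\ne N_2$, since $N_1+N_2=F_1\mathbb C^K+F_2\mathbb C^K=\mathbb C^{K+1}$. Put $k=\dim Q_1=\dim P_2$. We show that $k=0$.

*Step 3: $k=K$ is impossible.* In this case $N_2=F_1\mathbb C^K$. Take a real $a\ne0$ with $F_1^\top a=0$. Then $F_2'^\top a=0$, while $F_2^\top a\ne0$ by (8). Setting $s=ta$ in (7) gives

$$\psi(tF_2^\top a)+\psi'(tF_1'^\top a)=0$$

for small $t$. Both terms have nonpositive real part, so $|\phi(tF_2^\top a)|=1$ for all small $t$. Hence $a^\top F_2\eta$ is constant, contrary to Condition 2.

*Step 4: $0<k<K$ is impossible.* Define the isomorphism $\Theta:N_1\to N_2$ by $\Theta F_1'c=F_2'c$. Lemma 1(ii) gives $\mathcal C(h_2)=\Theta\,\mathcal C(h_1)$. Because $F_1'$ and $F_2'$ overlap, the first $K$ coordinates of $\Theta x$ equal the last $K$ coordinates of $x$.

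Take $v\in\mathcal V\cap Q_1$ and put $x=F_2v$. Since $v\notin Q_2$, Lemma 2 shows that $F_1P_2+F_2(Q_2+\mathbb Cv)$ has dimension $K+1$. Hence $x\notin N_2$, and (9) gives $x\in\mathcal C(h_1)$. Using $h_2=h_1-D$, we obtain

$$\Theta x\in\mathcal C(h_2)\subset\mathcal C(h_1)\cup\mathcal C(D)\subset N_1\cup F_2Q_2\cup F_1P_2.$$

The first $K$ coordinates of $\Theta x$ form the vector $F^{(3)}v$. We exclude the first two of the three sets on the right.

Suppose that $\Theta x\in N_1$, so that $\Theta x\in N_1\cap N_2$. Deleting the first coordinate maps $N_\ell$ onto $F^{(2)}P_\ell+F^{(3)}Q_\ell$, and deleting the last maps it onto $F^{(1)}P_\ell+F^{(2)}Q_\ell$. Both images equal $\mathbb C^K$ by Lemma 2. So neither hyperplane $N_\ell$ contains the first or the last coordinate vector. Extend $v$ to a basis drawn from $\mathcal V$. By (9), the images of this basis under $F_1$ and $F_2$ lie in $N_1\cup N_2$. This is the configuration excluded by Lemma 3.

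Suppose that $\Theta x\in F_2Q_2$. Then $F^{(3)}v\in F^{(2)}Q_2$. This contradicts Lemma 2, because $1+\dim Q_2=1+K-k\le K$.

Therefore $\Theta x\in F_1P_2$, and so $F^{(3)}v\in F^{(1)}P_2$. The vectors in $\mathcal V\cap Q_1$ span $Q_1$, so $F^{(3)}Q_1\subset F^{(1)}P_2$. But Lemma 2 gives

$$\dim(F^{(3)}Q_1+F^{(1)}P_2)=\min(K,2k)>k,$$

a contradiction.

*Step 5: conclusion.* We have $k=0$, so $N_\ell=F_\ell\mathbb C^K$. Thus $F_\ell'=F_\ell A_\ell$ for real invertible matrices $A_1$ and $A_2$. Comparing rows $2,\dots,K+1$ of $F'$ gives $F^{(2)}A_1=F^{(2)}A_2$. Since $F^{(2)}$ is invertible, $A_1=A_2$ and $F'=FA_1$. □

#### 6.1.3. Proof of main theorems

**Proof of Theorem 1.** The function $D$ in (4) is determined by the distribution of $F\eta+u$. Hence (7) holds, and Proposition 1 gives (i).

For (ii), replace $\eta'$ by $A\eta'$, so that $F'=F$. The function $h=\psi-\psi'$ satisfies $h(0)=0$ and $h(F_1^\top s)=h(F_2^\top s)$ near the origin. By Lemma 4, it vanishes near the origin.

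If the characteristic function of $F\eta+u$ has no zero, then neither have its factors. The logarithms and (7) then extend to the whole space, and Lemma 4 gives $h\equiv0$.

If instead $\eta$ has an exponential moment, then $\eta'$ has the same moments as $\eta$, and these determine the distribution. In this case $\phi$ is real analytic, and hence nonzero on a dense set.

In both cases $\eta'\overset d=\eta$. Dividing by $\phi(F^\top\cdot)$ on a dense set and using continuity gives $u'\overset d=u$. □

**Proof of Corollary 1.** The distribution of $(y_i,Z_i)$ determines that of $e_i$. By Theorem 1, the two instances have the same $M$. Each satisfies $\mathrm E\{(Z_i-\mathrm EZ_i)^\top My_i\}=\Sigma_Z\beta$ with its own coefficient vector, and $\Sigma_Z$ is invertible. □

**Proof of Theorem 2.** (i) For almost every $F$, the $K\times K$ matrices $F_1$ and $F_2$ are invertible. Let $q$ be a unit vector orthogonal to $f_2,\dots,f_K$, and put $O=I_K-2qq^\top$. Define $F'$ by $f_t'=f_t$ for $t\le K$ and $f'_{K+1}=Of_{K+1}$. Then $F_1'=F_1$ and $F_2'=F_2O$. Since $O\eta\overset d=\eta$,

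$$F_\ell'\eta\overset d=F_\ell\eta,\qquad\ell\in\{1,2\}.\tag{10}$$

If $F'=FA$, the first $K$ rows force $A=I_K$ and the last $K$ rows force $A=O$. So the column spaces differ.

Put $f_t=f_t'=0$ for $t\notin\{1,\dots,T\}$. With independent copies $\eta^{(j)}$ of $\eta$, also independent of $\eta$, define

$$u_t=\sum_{j\in\mathbb Z}f_{t-j}'^\top\eta^{(j)},\qquad u_t'=\sum_{j\in\mathbb Z}f_{t-j}^\top\eta^{(j)} .$$

These are bounded, strictly stationary moving averages with mean zero. Consider them on $t\in\{1,\dots,T\}$. A term with $j>0$ involves only the first $K$ rows of $F'$ or $F$, and a term with $j<0$ involves only the last $K$ rows. By (10), each such term has the same distribution in $u$ as in $u'$. The terms with $j=0$ are $F'\eta^{(0)}$ and $F\eta^{(0)}$. Since $F\eta+F'\eta^{(0)}\overset d=F'\eta+F\eta^{(0)}$ and the terms are independent, $F\eta+u\overset d=F'\eta+u'$.

The two column spaces are distinct hyperplanes, so their sum is $\mathbb R^{K+1}$. Given $\beta\ne\beta'$, we can therefore choose $c,c'\in\mathbb R^K$ with $\mathbf 1\beta+Fc=\mathbf 1\beta'+F'c'$. Let $z$ be an independent random sign. Then

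$$\big(z,\ \mathbf 1z\beta+F(cz+\eta)+u\big)\overset d=\big(z,\ \mathbf 1z\beta'+F'(c'z+\eta)+u'\big).$$

In both instances the projection residual of the loading is $\eta$, so independent copies satisfy Conditions 1 and 2. The map $F\mapsto F'$ preserves Lebesgue measure. Hence, for almost every $F$, the vector $\mathbf 1$ lies in neither column space, which is Condition 3.

(ii) The positive semidefinite $T\times T$ matrices of rank $T-2$ form a manifold of dimension $T(T+1)/2-3$. The linear map $\Gamma\mapsto\pi_1\Gamma\pi_1^\top-\pi_2\Gamma\pi_2^\top$ takes values in a space of dimension $T(T-1)/2$, which is smaller because $T\ge4$. Its kernel consists of the symmetric Toeplitz matrices.

For generic $F$, the restriction of this map to the manifold has constant rank near $FF^\top$. By the constant rank theorem, there is an $F'$ such that $\Delta=FF^\top-F'F'^\top$ is nonzero, Toeplitz and arbitrarily small. Take $u\sim N(0,I_T)$ and $u'\sim N(0,I_T+\Delta)$. Then $F\eta+u\overset d=F'\eta+u'$. Equal column spaces would give $M\Delta=0$, contrary to Lemma 4. □

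**Proof of Theorem 3.** Let $\rho_n$ be the average over $i\le n$ of the characteristic functions of $\pi_1u_i$, and put $\bar\phi_\ell=\phi(F_\ell^\top\cdot)\rho_n$. By stationarity, $\bar\phi_\ell$ is the average characteristic function of $\pi_\ell e_i$ for both $\ell$. Since $\mathrm Ee_i=0$, Condition 4 gives $|\bar\phi_\ell-1|\le1/2$ on $\mathcal B$. Thus $|\rho_n|\ge1/2$ and $H=\nabla^2\ln\bar\phi_1-\nabla^2\ln\bar\phi_2$ on $\mathcal B$.

*First stage.* Define $L$ as $L_n$, with $\phi(F_\ell^\top\cdot)$ in place of $\hat\phi_\ell$. Put $\epsilon_n=\sum_\ell\|\hat\phi_\ell-\bar\phi_\ell\|_{\mathcal B}$, which is $O_p(n^{-1/2})$ by Lemma 6. On every $\Omega_k$,

$$\tfrac12L^{1/2}-\epsilon_n\le L_n^{1/2}\le L^{1/2}+\epsilon_n.\tag{11}$$

With the weak topology for $\nu$, the set $\Omega_k$ is compact and $L$ is continuous.

Write $F=GA$, where $G$ has orthonormal columns, and let $\nu$ be the distribution of $A\eta_i$. Then $(G,\nu)\in\Omega_K$, because $\mathrm E\|F\eta_i\|^2\le\mathrm E\|e_i\|^2\le r^{-2}$, and $L(G,\nu)=0$. Hence $\min_{\Omega_K}L_n=O_p(n^{-1})$.

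At any zero of $L$, taking logarithms near the origin gives (7). By Proposition 1 and compactness, $L$ is bounded away from zero on $\Omega_k$ for $k<K$. For each $\delta>0$, it is also bounded away from zero on the part of $\Omega_K$ where the column space of $G$ is at distance at least $\delta$ from $\mathcal R$. By (11), $\Pr(\hat K=K)\to1$ and $\hat{\mathcal R}^0$ is consistent.

*Second stage.* Choose smooth coordinates $\theta\mapsto R_\theta$ near $R_0=\mathcal R$, and write $\mathcal A_\theta X=M_{\pi_1R_\theta}XM_{\pi_2R_\theta}$. Then $W_n(\theta)=\|\mathcal A_\theta\hat H\|_{\mathcal B}^2$. Put $W(\theta)=\|\mathcal A_\theta H\|_{\mathcal B}^2$. By (5), $W(0)=0$, and by Lemma 5, $\nabla^2W(0)$ is positive definite.

By Lemma 6, $W_n-W$ and its first two derivatives are $O_p(n^{-1/2})$ uniformly near zero. So, with probability tending to one, $W_n$ is strongly convex on a fixed small ball and has exactly one critical point $\hat\theta$ there. Moreover,

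$$\hat\theta=-\{\nabla^2W(0)\}^{-1}\nabla W_n(0)+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{12}$$

Since $\hat{\mathcal R}^0$ is consistent, this is the critical point selected, with probability tending to one. Hence $\hat M-M=O_p(n^{-1/2})$.

*Coefficients and error covariance.* Since $\sum_i\tilde Z_i=0$ and $MF=0$,

$$\hat\beta-\beta=\Big(\frac1n\sum_i\tilde Z_i^\top\hat M\tilde Z_i\Big)^{-1}\frac1n\sum_i\tilde Z_i^\top\big\{(\hat M-M)F\lambda_i+\hat Mu_i\big\}.\tag{13}$$

The matrix being inverted converges in probability to $\Sigma_Z$. The sample covariances between entries of $Z_i$ and $u_i$ are $O_p(n^{-1/2})$, and those between entries of $Z_i$ and $\lambda_i$ are $O_p(1)$. So $\hat\beta-\beta=O_p(n^{-1/2})$.

Finally, Lemma 6 gives $\hat M(\hat S-\bar\Psi_n)=O_p(n^{-1/2})$. The matrix $\bar\Psi_n$ is Toeplitz, so the definition of $\hat\Psi$ yields $\hat M(\hat\Psi-\bar\Psi_n)=O_p(n^{-1/2})$. By Lemma 4, $\|M\Delta\|_{\mathbb F}\ge c\|\Delta\|_{\mathbb F}$ for all symmetric Toeplitz $\Delta$ and some $c>0$. With probability tending to one, the same holds for $\hat M$ with constant $c/2$. This completes the proof. □

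**Proof of Theorem 4.** Since $\mathcal A_0H=0$,

$$\partial_{\theta_j}W_n(0)=2\,\mathrm{Re}\big\langle(\partial_{\theta_j}\mathcal A_0)H,\ \mathcal A_0(\hat H-H)\big\rangle_{\mathcal B}+O_p(n^{-1}).$$

By Lemma 6 and (12), $\hat\theta$ has an expansion of the stated form. So does $\hat M-M$, because $M_{R_\theta}$ is smooth in $\theta$. By (13) and the law of large numbers, $\hat\beta-\beta$ equals a fixed linear function of $\hat M-M$ plus

$$\Sigma_Z^{-1}\frac1n\sum_i(Z_i-\mathrm EZ_i)^\top Mu_i+o_p(n^{-1/2}).$$

The central limit theorem gives the last assertion. □

### 6.2. Technical results

Lemmas 2–4 are statements of linear algebra. They use none of the results above.

**Lemma 2.** *Let $P$ and $Q$ be subspaces of $\mathbb C^K$. Let $F_{[i]}$ and $F_{[j]}$ be the blocks of $l$ consecutive rows of $F$ that start at rows $i\neq j$. For generic $F$,*

$$\dim(F_{[i]}P+F_{[j]}Q)=\min(l,\dim P+\dim Q).$$

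**Proof.** The right side is the largest possible value, and attaining it means that some minor is nonzero. So one example suffices.

Choose a basis $v_1,\dots,v_K$ of $\mathbb C^K$ that contains bases of $P\cap Q$, $P$ and $Q$. Take distinct positive numbers $a_1,b_1,\dots,a_K,b_K$. Define $F$ by $(Fv_k)_t=a_k^t+b_k^t$ if $v_k\in P\cap Q$, and by $(Fv_k)_t=a_k^t$ otherwise.

Put $\tau(a)=(1,a,\dots,a^{l-1})^\top$. For $v_k\in P\cap Q$, the vectors $F_{[i]}v_k$ and $F_{[j]}v_k$ have the same span as $\tau(a_k)$ and $\tau(b_k)$, because $a_k^ib_k^j\ne a_k^jb_k^i$. Every other basis vector of $P$ or $Q$ contributes a nonzero multiple of $\tau(a_k)$. The sum is thus spanned by $\dim P+\dim Q$ Vandermonde vectors with distinct nodes. □

**Lemma 3.** *Let $T=K+2$, let $v_1,\dots,v_K$ be a basis of $\mathbb C^K$, and let $F^{(3)}$ consist of the last $K$ rows of $F$. For generic $F$, there are no distinct hyperplanes $N_1,N_2$ through the origin of $\mathbb C^{K+1}$ with all of the following properties:*

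*(a) neither contains the first or the last coordinate vector;*

*(b) all $2K$ vectors $F_\ell v_k$ lie in $N_1\cup N_2$;*

*(c) some vector of $N_1\cap N_2$ has $F^{(3)}v_1$ as its first $K$ coordinates.*

**Proof.** Write $N_1=\{x:a^\top x=0\}$ and $N_2=\{x:b^\top x=0\}$. By (a), we may normalize $a_{K+1}=b_{K+1}=1$, and we have $a_1b_1\ne0$. Then $a-b=(c,0)$ with $c\in\mathbb C^K\setminus\{0\}$. Such pairs $(a,b)$ form a variety of dimension $2K$.

By (b), each column $Fv_k\in\mathbb C^{K+2}$ is annihilated by $(x_k,0)$ and by $(0,x_k')$, for some $x_k,x_k'\in\{a,b\}$. There are finitely many such assignments. By (c), the column $Fv_1$ is also annihilated by $(0,0,c)$. Since $a_1b_1\ne0$ and $c\neq0$, the vectors $(x_k,0)$, $(0,x_k')$ and $(0,0,c)$ are in echelon form, and hence linearly independent.

For given $(a,b)$ and a given assignment, $F$ is thus confined to a linear space of dimension $K^2-1$. All matrices that admit such hyperplanes lie in an algebraic set of dimension at most $2K+K^2-1$. This is less than $TK=K^2+2K$. □

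**Lemma 4.** *Let $T\ge K+2$. The following holds for generic $F$. If $h(0)=0$ and $h(F_1^\top s)=h(F_2^\top s)$ for all $s$ near the origin, then $h$ vanishes near the origin. If the identity holds for all $s$, then $h\equiv0$. Moreover, the only symmetric Toeplitz matrix $\Delta$ with $M\Delta=0$ is $\Delta=0$.*

**Proof.** Restricting $s$ to its first $K+1$ coordinates reduces the claims about $h$ to $T=K+2$. Given $x\in\mathbb R^K$, consider the following square linear system in $s_1,\dots,s_K\in\mathbb R^{K+1}$:

$$F_2^\top s_1=0,\qquad F_2^\top s_{j+1}=F_1^\top s_j\quad(1\le j<K),\qquad F_1^\top s_K=x .$$

Suppose first that the first and last rows of $F$ vanish and the other rows form $I_K$. The system then says that $s_1,\dots,s_K$ are the successive windows of the sequence $(0,x)\in\mathbb R^{2K}$, so it has a unique solution. Its determinant is therefore a nonzero polynomial in $F$.

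For generic $F$, the solution exists and is linear in $x$, so it is small when $x$ is small. Then

$$h(x)=h(F_1^\top s_K)=h(F_2^\top s_K)=h(F_1^\top s_{K-1})=\dots=h(F_2^\top s_1)=0 .$$

If $\Delta$ is symmetric and $M\Delta=0$, then $\Delta=F\Sigma F^\top$ for a symmetric $\Sigma$. If $\Delta$ is also Toeplitz, then $F_1\Sigma F_1^\top=F_2\Sigma F_2^\top$. Applying the first part to $h(x)=x^\top\Sigma x$ gives $\Sigma=0$. □

**Lemma 5.** *Under the conditions of Theorem 3, the map $R\mapsto M_{\pi_1R}HM_{\pi_2R}\in L^2(\mathcal B)$ has an injective derivative at $\mathcal R$.*

**Proof.** Represent a tangent vector by the curve of column spaces of $F+\epsilon\dot F$. Write $M_\ell=M_{\pi_\ell\mathcal R}$, and let $\dot M_\ell$ be its derivative along the curve. Differentiating $M_\ell F_\ell=0$ gives $\dot M_\ell F_\ell=-M_\ell\dot F_\ell$. The derivative of the map is therefore

$$-M_1\dot F_1\nabla^2\psi(F_1^\top s)F_1^\top M_2+M_1F_2\nabla^2\psi(F_2^\top s)\dot F_2^\top M_2 .$$

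Suppose that it vanishes. Then, for all real $a,b$ with $F_1^\top a=0$ and $F_2^\top b=0$,

$$(\partial_{\dot F_1^\top a}\partial_{F_1^\top b}\psi)(F_1^\top s)=(\partial_{F_2^\top a}\partial_{\dot F_2^\top b}\psi)(F_2^\top s).$$

The right side is constant in direction $b$. Applying $\partial_b$ gives $\partial_{\dot F_1^\top a}\partial^2_{F_1^\top b}\psi=0$ near the origin. Hence $(a^\top\dot F_1\zeta)(b^\top F_1\zeta)^2$ vanishes on every $C_j$.

By Lemma 2, (8) holds for every $T\ge K+2$. So, for each $j$, we can choose $b$ such that $b^\top F_1\zeta$ does not vanish identically on $C_j$. By irreducibility, $a^\top\dot F_1\zeta$ vanishes on $C_j$. The components span $\mathbb C^K$, so $\dot F_1^\top a=0$ for every admissible $a$. That is, $\dot F_1=F_1A_1$ for some $A_1$.

The symmetric argument gives $\dot F_2=F_2A_2$. Rows $2,\dots,T-1$ of $F$ have rank $K$, so $A_1=A_2$ and $\dot F=FA_1$. This represents the zero tangent vector. □

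**Lemma 6.** *Under Conditions 1 and 4, each of*

$$\|\hat\phi_\ell-\bar\phi_\ell\|_{\mathcal B},\qquad\|\hat H-H\|_{\mathcal B},\qquad\|\hat S-F\,\mathrm{Var}(\eta_i)F^\top-\bar\Psi_n\|_{\mathbb F}$$

*is $O_p(n^{-1/2})$. If the $u_i$ are identically distributed, then $\hat H-H=n^{-1}\sum_i\chi_i+o_p(n^{-1/2})$ in $L^2(\mathcal B)$. Here $\chi_i$ is a fixed function of $(e_i,w_i)$ with mean zero and $\mathrm E\|\chi_i\|_{\mathcal B}^2<\infty$.*

**Proof.** Discarding redundant coordinates of $w_i$ changes no residual, so we may assume that $\Sigma_w=\mathrm E(w_iw_i^\top)$ is invertible. Then $\hat e_i=e_i-B_nw_i$, where

$$B_n=\frac1n\sum_ie_iw_i^\top\Sigma_w^{-1}+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

Let $m(e,s)$ collect the entries of $(1,e,ee^\top)\exp(\mathrm i\,s^\top\pi_\ell e)$ for both $\ell$. Put $\hat m=n^{-1}\sum_im(\hat e_i,\cdot)$ and $\bar m=n^{-1}\sum_i\mathrm Em(e_i,\cdot)$.

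On $\mathcal B$, the function $m$ and its first two derivatives in $e$ are bounded by $C(1+\|e\|^2)$. Taylor's formula and the fourth moment bounds give, uniformly on $\mathcal B$,

$$\hat m-\bar m=\frac1n\sum_i\{m(e_i,\cdot)-\mathrm Em(e_i,\cdot)\}-\frac1n\sum_i\nabla_em(e_i,\cdot)B_nw_i+O_p(n^{-1}).\tag{14}$$

The first term has variance $O(n^{-1})$ uniformly in $s$, and the second is uniformly $O_p(n^{-1/2})$. So $\|\hat m-\bar m\|_{\mathcal B}=O_p(n^{-1/2})$, and the same rate holds at $s=0$. This proves the claims on $\hat\phi_\ell$ and $\hat S$.

The derivative of $m$ in $s$ is bounded by $C(1+\|e\|^3)$. Thus $\hat m-\bar m$ has an $O_p(1)$ Lipschitz constant, and its convergence in $L^2(\mathcal B)$ implies $\sup_{\mathcal B}\|\hat m-\bar m\|=o_p(1)$.

Now $\hat H(s)=\Xi\{\hat m(s)\}$ and $H(s)=\Xi\{\bar m(s)\}$ for a fixed rational map $\Xi$, whose denominators are powers of the two characteristic functions. We have $|\bar\phi_\ell|\ge1/2$, and $\bar m$ is bounded uniformly in $n$. Therefore

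$$\big\|\hat H-H-\nabla\Xi(\bar m)(\hat m-\bar m)\big\|_{\mathcal B}=O_p\Big(\sup_{\mathcal B}\|\hat m-\bar m\|\cdot\|\hat m-\bar m\|_{\mathcal B}\Big)=o_p(n^{-1/2}),$$

which proves the claim on $\hat H$.

In the identically distributed case, $\bar m$ does not depend on $n$. By the law of large numbers in $L^2(\mathcal B)$, the average of $\nabla_em(e_i,\cdot)\otimes w_i$ in (14) may be replaced by its expectation, at a cost of $o_p(n^{-1/2})$. Substituting the expansion of $B_n$ gives the last assertion. □

## References

[1] S.C. Ahn, Y.H. Lee, P. Schmidt, Panel data models with multiple time-varying individual effects, J. Econometrics 174 (2013) 1–14.

[2] M. Arellano, S. Bonhomme, Identifying distributional characteristics in random coefficients panel data models, Rev. Econ. Stud. 79 (2012) 987–1020.

[3] J. Bai, Inferential theory for factor models of large dimensions, Econometrica 71 (2003) 135–171.

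[4] P.A. Bekker, J.M.F. ten Berge, Generic global identification in factor analysis, Linear Algebra Appl. 264 (1997) 255–263.

[5] D. Ben-Moshe, Identification of joint distributions in dependent factor models, Econometric Theory 34 (2018) 134–165.

[6] S. Bonhomme, J.-M. Robin, Consistent noisy independent component analysis, J. Econometrics 149 (2009) 12–25.

[7] B. Callaway, S. Karami, Treatment effects in interactive fixed effects models with a small number of time periods, J. Econometrics 233 (2023) 184–208.

[8] V. Chernozhukov, I. Fernández-Val, J. Hahn, W. Newey, Average and quantile effects in nonseparable panel models, Econometrica 81 (2013) 535–580.

[9] J. Fan, Y. Liao, W. Wang, Projected principal component analysis in factor models, Ann. Statist. 44 (2016) 219–254.

[10] A.-P. Fortin, P. Gagliardini, O. Scaillet, Latent factor analysis in short panels, arXiv:2306.14004.

[11] J. Freyberger, Non-parametric panel data models with interactive fixed effects, Rev. Econ. Stud. 85 (2018) 1824–1851.

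[12] A.M. Kagan, Yu.V. Linnik, C.R. Rao, Characterization Problems in Mathematical Statistics, Wiley, New York, 1973.

[13] A. Kapteyn, T. Wansbeek, Identification in the linear errors in variables model, Econometrica 51 (1983) 1847–1849.

[14] S. Khan, E. Tamer, Stationary errors and quantile regression in short panels, arXiv:2608.08750.

[15] I. Kotlarski, On characterizing the gamma and the normal distribution, Pacific J. Math. 20 (1967) 69–76.

[16] W. Ledermann, On the rank of the reduced correlational matrix in multiple-factor analysis, Psychometrika 2 (1937) 85–93.

[17] E. Lukacs, Characteristic Functions, second ed., Griffin, London, 1970.

[18] A. Paulraj, T. Kailath, Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields, IEEE Trans. Acoust. Speech Signal Process. 34 (1986) 13–20.

[19] D.N. Politis, J.P. Romano, Large sample confidence regions based on subsamples under minimal assumptions, Ann. Statist. 22 (1994) 2031–2050.

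[20] O. Reiersøl, Identifiability of a linear relation between variables which are subject to error, Econometrica 18 (1950) 375–389.

[21] L. Zhang, W. Zhou, H. Wang, A semiparametric latent factor model for large scale temporal data with heteroscedasticity, J. Multivariate Anal. 186 (2021) 104786.

[22] A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects, arXiv:2612.21272.
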